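# Optimal max-sliced Wasserstein quantization on RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the unit ball of a Hilbert space, the empirical measure of $n$ i.i.d. points has worst-case max-sliced error $\overline{\mathcal W}_p^{\,p}$ of order $n^{-1/2}$, and restricting to a thin ellipsoid does not change this order. We ask how well the *best* $n$ points can do. For the weighted moment classes on reproducing kernel Hilbert spaces studied by Han, Rush and Wiesel, with eigenvalues of order $j^{-\gamma}$, we show that the optimal error has exact order
$$n^{-1/2}(\log n)^{-(1+\frac\gamma2)\left(p-\max\{\frac12,\frac1{1+\gamma}\}\right)}$$
for all $p\ge1$ and $\gamma\ge0$. Equal weights attain this rate, and free weights do not improve it. On the unit ball the rate is $n^{-1/2}(\log n)^{1-p}$, so sampling is optimal there exactly when $p=1$. For exponentially decaying eigenvalues we determine the gain over sampling up to a constant in the exponent.

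## 1. Introduction

Computations in optimal transport usually begin by replacing a probability measure with finitely many points. In the Wasserstein distance $\mathcal W_p$, the number of points needed grows exponentially with the dimension. A common remedy is to compare only one-dimensional projections. If $\mu,\nu$ are probability measures on a Hilbert space $\mathcal H$, and $\mu_\theta$ is the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$, their *max-sliced Wasserstein distance* is
$$\overline{\mathcal W}_p(\mu,\nu)=\sup_{\|\theta\|\le1}\mathcal W_p(\mu_\theta,\nu_\theta).$$

Han, Rush and Wiesel [8] bound $\mathbb E[\overline{\mathcal W}_p(\mu_n,\mu)^p]$ for the empirical measure $\mu_n$ on a reproducing kernel Hilbert space (RKHS). They assume a weighted moment condition and decay of the kernel eigenvalues $\lambda_j$. Their rates approach $n^{-1/2}$ as the decay gets faster.

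For bounded measures, however, the worst-case sampling rate does not depend on the eigenvalues. Boedihardjo [5] obtains the rate $n^{-1/2}$ on the whole unit ball, and a symmetric two-point law already attains it. The two-point law is only an obstruction to sampling, since two well-chosen points reproduce it exactly. This leads to the following question.

> **How small can $\overline{\mathcal W}_p(\mu,\nu)$ be made by a well-chosen measure $\nu$ with $n$ atoms? Can one beat sampling, and how does the gain depend on the eigenvalues?**

We give matching upper and lower bounds under the moment assumption of [8]. If $\lambda_j\asymp j^{-\gamma}$, the optimal worst-case value of $\overline{\mathcal W}_p^{\,p}$ has order
$$h^p\sqrt{\frac{h^{-1}+h^{-2/(1+\gamma)}}{n}},\qquad\text{where } h=(\log n)^{-1-\gamma/2}.\tag{1}$$

The formula reflects the proof. A small power of $n$ balls of radius $\rho\asymp(\log n)^{-\gamma/2}$ covers the relevant ellipsoid. By balancing tensor powers inside each ball, one can integrate all waves of length at least $h\asymp\rho/\log n$ with error polynomially smaller than $n^{-1/2}$. What remains is the sampling error of ridge functions $\varphi(\langle\theta,\cdot\rangle)$ at resolution $h$. Such a function has $h^{-1}$ degrees of freedom in its profile $\varphi$ and $h^{-2/(1+\gamma)}$ in its direction $\theta$. The dominant term changes at the trace-class threshold $\gamma=1$.

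For the lower bounds we use measures on a lattice. Their projections have gaps of width $h$ in so many directions that no $n$ points can match the masses between the gaps in all of them.

### 1.1. Related Work

**Empirical max-sliced Wasserstein distances.** Besides [5, 8], see Bartl and Mendelson [3, 4] for high-dimensional marginals and Wang, Boedihardjo and Xie [20] for bounded kernels. These works concern i.i.d. samples. For the classes considered here, we know of no earlier $n$-point approximation with error $o(n^{-1/2})$.

**Quantization.** The classical theory for $\mathcal W_p$ is in [7]. On ellipsoids, the covering radius $\rho$ above governs Lei's rates for $\mathcal W_p$ [14]. In fixed dimension, comparison inequalities between $\mathcal W_p$ and $\overline{\mathcal W}_p$ [16, 21] transfer lower bounds from the first distance to the second, with exponents that degenerate as the dimension grows. Barron's width estimate [2] is an early example of a Fourier lower bound for ridge functions.

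**Discrepancy and coresets.** Repeated halving by low-discrepancy colourings is classical [15] and has been developed for kernel means in [6, 17]. Closest to our construction is the work of Karnin and Liberty [10], who balance all tensor powers to handle analytic functions of an inner product. We also borrow the augmented vectors of [9], and the test function in Lemma 4.1 is modelled on Rio's comparison of Wasserstein and Zolotarev distances [19]. Our lower bound is an encoding argument in the spirit of Larsen and Nelson [12]. One of its constructions uses the block signs of Rabani and Shpilka [18].

### 1.2. Notation

Constants $c,C>0$ may depend on $p,s,\gamma$ and on the constants in the eigenvalue assumptions, but never on $n$ or $\mu$. We write $a\asymp b$ if $cb\le a\le Cb$. The covering number of $V$ at radius $r$ is $\mathcal N(V,r)$. The Gaussian width of $V\subset\mathbb R^m$ is $G(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, with $g$ standard Gaussian. The standard basis vectors of $\mathbb R^m$ are $\mathbf e_i$. Finally,
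$$\Phi_h=\{\varphi:\mathbb R\to[-h,h]\ :\ \varphi\text{ is 1-Lipschitz}\}.$$

### 1.3. Organization of the paper

Section 2 fixes the setting and Section 3 states the results. Section 4 contains the proofs, and Section 5 lists two remaining questions.

## 2. Reproducing Kernel Hilbert spaces

Let $\mathcal H$ be an infinite-dimensional RKHS with Mercer eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and $L^2$-orthonormal eigenfunctions $\psi_j$. The vectors $e_j=\sqrt{\lambda_j}\psi_j$ form an orthonormal basis of $\mathcal H$. Writing $x_j=\langle x,e_j\rangle$, put
$$\|x\|_\lambda^2=\sum_j\frac{\langle x,\psi_j\rangle_{L^2}^2}{\lambda_j^2}=\sum_j\frac{x_j^2}{\lambda_j},\qquad E=\{x:\|x\|_\lambda\le1\}.$$
The weighted moment of [8] is $\widetilde M_s(\mu)=\int\|x\|_\lambda^s\,\mu(dx)$. Let $\mathcal P_s$ be the set of probability measures with $\widetilde M_s(\mu)\le1$, and let $\mathcal P_\infty$ be the set of probability measures on $E$.

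We only use the coordinates $x_j$. Everything below therefore applies to any separable Hilbert space and any positive non-increasing sequence $(\lambda_j)$. In particular we allow $\lambda_j\equiv1$, in which case $E$ is the unit ball.

## 3. Main results

The following condition is in force throughout.

**Assumption 3.1.** We have $1\le p<\infty$ and $2p<s\le\infty$.

Define the optimal errors with equal weights and with free weights by
$$Q_n=\sup_{\mu\in\mathcal P_s}\ \inf_{y_1,\dots,y_n\in\mathcal H}\overline{\mathcal W}_p\Big(\mu,\frac1n\sum_{i=1}^n\delta_{y_i}\Big)^p,\qquad Q_n^{\rm w}=\sup_{\mu\in\mathcal P_s}\ \inf_{|\operatorname{supp}\nu|\le n}\overline{\mathcal W}_p(\mu,\nu)^p,$$
where $\nu$ is a probability measure on $\mathcal H$. Clearly $Q_n^{\rm w}\le Q_n$.

### 3.1. Exponential decay

**Assumption 3.2.** For some $\gamma>0$ we have $ce^{-Cj^\gamma}\le\lambda_j\le Ce^{-cj^\gamma}$ for all $j$.

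**Theorem 3.3 (Quantization error, exponential decay).** *Under Assumption 3.2, for all $n\ge2$,*
$$\frac{c}{\sqrt n}\,e^{-C(\log n)^{\gamma/(1+\gamma)}}\le Q_n^{\rm w}\le Q_n\le\frac{C}{\sqrt n}\,e^{-c(\log n)^{\gamma/(1+\gamma)}}.$$

For the eigenvalues of the Gaussian kernel example in [8] we have $\gamma=1$. The gain over sampling then exceeds every power of $\log n$, but is smaller than every power of $n$.

### 3.2. Polynomial decay

**Assumption 3.4.** For some $\gamma\ge0$ we have $\lambda_j\asymp j^{-\gamma}$.

Set
$$\zeta=\max\Big\{\frac12,\frac1{1+\gamma}\Big\},\qquad\beta=\Big(1+\frac\gamma2\Big)(p-\zeta).$$
Our main result is the rate (1).

**Theorem 3.5 (Quantization error, polynomial decay).** *Under Assumption 3.4, for all $n\ge2$,*
$$Q_n^{\rm w}\asymp Q_n\asymp\frac{1}{\sqrt n\,(\log n)^\beta}.$$

Thus accuracy $\overline{\mathcal W}_p\le\epsilon$ requires of order $\epsilon^{-2p}\log(1/\epsilon)^{-2\beta}$ atoms in the worst case. The case $\gamma=0$, $s=\infty$ involves no kernel.

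**Corollary 3.6 (The unit ball).** *Let $B$ be the unit ball of an infinite-dimensional separable Hilbert space. For all $n\ge2$,*
$$\sup_{\mu(B)=1}\ \inf_{|\operatorname{supp}\nu|\le n}\overline{\mathcal W}_p(\mu,\nu)^p\asymp\frac1{\sqrt n\,(\log n)^{p-1}}.$$

So the dimension-free rate of [5] is optimal among all $n$-point approximations for $p=1$, and can be improved for every $p>1$.

## 4. Proofs

Multiplying $(\lambda_j)$ by a constant only rescales the problem, and increasing $(\lambda_j)$ enlarges $\mathcal P_s$. We may therefore assume $\lambda_1\le1$, and under Assumption 3.4 that $\lambda_j=j^{-\gamma}$. Since $Q_n\le1$ and $Q_n^{\rm w}$ is non-increasing, it suffices to consider large $n$.

### 4.1. Auxiliary results

We use five known facts.

**(F1)** *Entropy* [11]. Let $0<r\le1$. The restrictions of $\Phi_1$ to $[-1,1]$ have uniform-norm entropy $\log\mathcal N\le C/r$. An ellipsoid with semi-axes at most $j^{-a}$, where $a>0$, has entropy $\log\mathcal N\le C_ar^{-1/a}$. (Indeed, a volume comparison in the first $k$ coordinates gives a cover by $\prod_{j\le k}3(k/j)^a\le(3e^a)^k$ balls of radius $2k^{-a}$.)

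**(F2)** *Chaining* [13, Chapters 11–12]. Dudley's bound states that $G(V)\le C\int_0^\infty\sqrt{\log\mathcal N(V,r)}\,dr$. By Talagrand's comparison theorem, a random vector $\chi$ with $\mathbb Ee^{\langle w,\chi\rangle}\le e^{C\|w\|^2}$ for all $w$ satisfies $\mathbb E\sup_{v\in V}\langle\chi,v\rangle\le C'G(V)$.

**(F3)** *Dual Sudakov inequality* [13, Section 3.3]. For a seminorm $\|\cdot\|_*$ on $\mathbb R^d$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|g\|_*/r)^2)$ balls of $\|\cdot\|_*$-radius $r$.

**(F4)** *Gram–Schmidt walk* [1]. If $v_1,\dots,v_m$ have norm at most one in a Hilbert space, there are random signs $\chi_1,\dots,\chi_m$ such that $\mathbb E\exp\langle w,\sum_i\chi_iv_i\rangle\le e^{C\|w\|^2}$ for all $w$. The constant is universal.

**(F5)** *Ridge functions* [5, Lemma 2.5]. Let $y_1,\dots,y_m$ lie in the unit ball of $\mathcal H$. The vectors $(\varphi(\langle\theta,y_i\rangle))_{i\le m}$, with $\|\theta\|\le1$, $\varphi$ 1-Lipschitz and $\varphi(0)=0$, form a set of Gaussian width at most $C\sqrt m$. By symmetrization, every $\mu$ on the unit ball satisfies
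$$\mathbb E[\overline{\mathcal W}_p(\mu_m,\mu)^p]\le2^{p-1}\mathbb E[\overline{\mathcal W}_1(\mu_m,\mu)]\le C/\sqrt m.\tag{2}$$

### 4.2. A general upper bound

We first separate high and low frequencies on the line.

**Lemma 4.1.** *Let $\alpha,\alpha'$ be probability measures on $[-1,1]$, let $\sigma=\alpha-\alpha'$, and let $0<h\le1$. Then*
$$\mathcal W_p(\alpha,\alpha')^p\le Ch^{p-1}\sup_{\varphi\in\Phi_h}\int\varphi\,d\sigma+C\int_{-1/h}^{1/h}\frac{|\widehat\sigma(\omega)|}{|\omega|}\,d\omega.$$

*Proof.* Let $a,a'$ be the two quantile functions. Consider the unions of open intervals
$$O_+=\bigcup_{u:\,a'(u)<a(u)}(a'(u),a(u)),\qquad O_-=\bigcup_{u:\,a(u)<a'(u)}(a(u),a'(u)).$$
They are disjoint because $a$ and $a'$ are non-decreasing. Let $O=O_+\cup O_-$ and $r(t)=\operatorname{dist}(t,O^c)$. On each component $(t_0,t_1)$ of $O_\pm$ put
$$g(t)=\pm\Big(\frac{(t-t_0)(t_1-t)}{t_1-t_0}\Big)^{p-1},$$
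and put $g=0$ outside $O$. On $O$ we have $(r/2)^{p-1}\le|g|\le r^{p-1}$, and Leibniz's rule gives $|g^{(k)}|\le C_kr^{p-1-k}$.

Let $f$ be a primitive of $g$. On the middle half of the interval between $a(u)$ and $a'(u)$, we have $r\ge|a(u)-a'(u)|/4$. Hence $f(a(u))-f(a'(u))\ge c|a(u)-a'(u)|^p$. Integrating in $u$ gives
$$\mathcal W_p(\alpha,\alpha')^p\le C\int f\,d\sigma.\tag{3}$$

Let $k=\lceil p\rceil$. We claim that for every $t$ there is a polynomial $P_t$ with $P_t(0)=g(t)$ and
$$|g(t+v)-P_t(v)|\le Ch^{p-1}(1+|v|/h)^k\qquad(v\in\mathbb R).\tag{4}$$
If $r(t)\le h$, the constant polynomial works. If $r(t)>h$, take the Taylor polynomial of degree $k-1$. The error is then at most $C|v|^kr(t)^{p-1-k}$. For $|v|\le r(t)/2$ this is Taylor's theorem. For larger $|v|$, the same bound holds separately for $g(t+v)$ and for each term of $P_t(v)$. As $p-1-k<0$, this proves (4).

Fix a real even Schwartz function $\kappa$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Let $L(t)=\mathbf 1_{\{t>0\}}-\int_{-\infty}^t\kappa$, and write $\kappa_h=h^{-1}\kappa(\cdot/h)$ and $L_h=h^{-1}L(\cdot/h)$. Both kernels decay rapidly. Convolution with $\kappa_h$ preserves polynomials, and convolution with $L_h$ annihilates them. So (4) gives
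$$|f-f*\kappa_h|=h\,|g*L_h|\le Ch^p,\qquad|g-g*\kappa_h|\le Ch^{p-1}.$$
In other words, $f-f*\kappa_h\in Ch^{p-1}\Phi_h$. Finally, up to an additive constant,
$$f*\kappa_h(t)=\frac1{2\pi}\int\widehat g(\omega)\widehat\kappa(h\omega)\frac{e^{\mathrm i\omega t}-1}{\mathrm i\omega}\,d\omega,$$
and $|\widehat g|\le\|g\|_1\le2$. Inserting the two parts of $f$ into (3) proves the lemma. ∎

The next lemma controls the high frequencies.

**Lemma 4.2.** *Suppose $\lambda_j\le j^{-\gamma}$. For $y_1,\dots,y_m\in E$ and $0<h\le1$, the set*
$$V=\{(\varphi(\langle\theta,y_i\rangle))_{i\le m}:\|\theta\|\le1,\ \varphi\in\Phi_h\}$$
*satisfies $G(V)\le C\sqrt m\,h^{1-\zeta}$.*

*Proof.* If $\gamma=0$, then $\zeta=1$ and the claim follows from (F5), since the constants $\varphi(0)$ contribute at most $\sqrt m$.

Let $\gamma>0$, and let $\mathrm{Proj}^k$ be the projection onto the first $k$ coordinates. The vectors $m^{-1/2}(\langle\theta,y_i\rangle)_i$ with $\|\theta\|\le1$ form an ellipsoid. By the variational characterization of singular values, its semi-axes $\sigma_1\ge\sigma_2\ge\dots$ satisfy
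$$\sum_{j>k}\sigma_j^2\le\frac1m\sum_i\|y_i-\mathrm{Proj}^ky_i\|^2\le\lambda_{k+1}\qquad(k\ge0).$$
Thus $\sigma_j\le Cj^{-(1+\gamma)/2}$. Covering profiles and directions separately, (F1) gives
$$\log\mathcal N(V/\sqrt m,r)\le C\big(r^{-1}+r^{-2/(1+\gamma)}\big)\le Cr^{-2\zeta}\qquad(r\le1).$$
The set $V/\sqrt m$ lies in a ball of radius $h$, and $\zeta<1$. Dudley's bound finishes the proof. ∎

For the low frequencies we need a feature map and a net of directions.

**Lemma 4.3.** *Suppose $E$ is covered by $M$ balls of radius $\rho$, and let $R>0$. There is a map $\Psi$ from $E$ into the unit ball of a real Hilbert space with the following property. Whenever $\|\xi\|\le R/\rho$, both $\cos\langle\xi,\cdot\rangle$ and $\sin\langle\xi,\cdot\rangle$ have the form $\langle w,\Psi(\cdot)\rangle$ on $E$, with $\|w\|\le\sqrt M\,e^R$.*

*Proof.* Assign each $x\in E$ to one ball, with centre $c_l$, and write $x=c_l+\rho y$. In the direct sum of $M$ copies of $\bigoplus_{k\ge0}\mathcal H^{\otimes k}$, let $\Psi(x)$ equal
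$$e^{-R/2}\big(\sqrt{R^k/k!}\;y^{\otimes k}\big)_{k\ge0}$$
in the $l$-th copy and zero in the others. Then $\|\Psi(x)\|\le1$. With $u=\rho\xi/R$,
$$e^{\mathrm i\langle\xi,x\rangle}=\sum_{k\ge0}\mathrm i^ke^{\mathrm i\langle\xi,c_l\rangle}\frac{R^k}{k!}\langle u^{\otimes k},y^{\otimes k}\rangle.$$
Take real or imaginary parts. Since $\|u\|\le1$, the resulting vector $w$ has squared norm at most $e^{2R}$ in each copy. ∎

**Lemma 4.4.** *Suppose $\lambda_j\le j^{-\gamma}$. Let $S\subset E$ have at most $N$ points, and let $0<\eta<1$. There is a subset $\Theta$ of the unit ball with*
$$\log|\Theta|\le C\eta^{-2/(1+\gamma)}\log(2N/\eta)$$
*such that every $\theta$ in the unit ball has some $\theta'\in\Theta$ with $\max_{x\in S}|\langle\theta-\theta',x\rangle|\le\eta$.*

*Proof.* Let $k=\lceil\eta^{-2/(1+\gamma)}\rceil$. Cover the first $k$ coordinates of $\theta$ by $(12/\eta)^k$ Euclidean balls of radius $\eta/4$. For the other coordinates use the seminorm $\max_{x\in S}|\langle\theta,x-\mathrm{Proj}^kx\rangle|$. Its Gaussian mean is at most $Ck^{-\gamma/2}\sqrt{\log(2N)}$. By (F3), its entropy at radius $\eta/4$ is at most $C\eta^{-2}k^{-\gamma}\log(2N)\le Ck\log(2N)$. Pick one point of the unit ball from each cell of the product cover that meets it. ∎

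**Proposition 4.5.** *Suppose $\lambda_j\le j^{-\gamma}$ and $p(1+\gamma)>1$. Fix $\tau>0$ such that*
$$\frac{1/2+\tau}{p(1+\gamma)}\le\frac12-3\tau.$$
*Suppose that $E$ is covered by at most $n^\tau$ balls of radius $\rho$, and that $h=\rho/(\tau\log n)$ lies in $[1/n,1]$. Then, for $s=\infty$,*
$$Q_n\le Cn^{-1/2}\big(h^{p-\zeta}+n^{-\tau}\big).$$

*Proof.* Let $\mu\in\mathcal P_\infty$ and choose $N=2^Jn\in[n^2,2n^2)$. By (2), there is a uniform measure $\nu^0$ on a list of $N$ points of $E$ with $\overline{\mathcal W}_p(\mu,\nu^0)^p\le C/n$. Let $S$ be its support. Apply Lemma 4.4 with $\eta^p=n^{-1/2-\tau}$. By the choice of $\tau$,
$$\sqrt{\log(2|\Theta|)}\le Cn^{1/2-3\tau}\sqrt{\log n}.\tag{5}$$

For signed measures $\sigma$ on $S$, define the seminorms
$$I_1(\sigma)=h^{p-1}\sup_{\|\theta\|\le1,\ \varphi\in\Phi_h}\int\varphi\,d\sigma_\theta,\qquad I_2(\sigma)=\max_{\theta\in\Theta}\int_{1/n\le|\omega|\le1/h}\frac{|\widehat{\sigma_\theta}(\omega)|}{|\omega|}\,d\omega.$$
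Let $\nu$ be a probability measure on $S$. Replacing $\theta$ by a point of $\Theta$ changes $\mathcal W_p(\nu_\theta,\nu^0_\theta)$ by at most $2\eta$. The frequencies $|\omega|<1/n$ contribute at most $4/n$ to the integral in Lemma 4.1. Therefore
$$\overline{\mathcal W}_p(\nu,\nu^0)^p\le C(I_1+I_2)(\nu-\nu^0)+Cn^{-1/2-\tau}.\tag{6}$$

We now halve a list $y_1,y_1',\dots,y_m,y_m'$ of points of $S$. Take $\Psi$ from Lemma 4.3 with $R=\tau\log n$, so that $R/\rho=1/h$ and $\sqrt M\,e^R\le n^{3\tau/2}$. Apply (F4) to
$$v_i=\big(\mathbf e_i,\ \Psi(y_i)-\Psi(y_i')\big)/\sqrt5.$$
Keep $y_i$ if $\chi_i=1$, and keep $y_i'$ otherwise. The uniform measure on the list changes by
$$\sigma=\frac1{2m}\sum_{i=1}^m\chi_i(\delta_{y_i}-\delta_{y_i'}).$$

The first components of the $v_i$ show that $\chi$ satisfies the hypothesis of (F2). So Lemma 4.2 gives $\mathbb EI_1(\sigma)\le Ch^{p-\zeta}/\sqrt m$.

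The second components show that $\widehat{\sigma_\theta}(\omega)$ has subgaussian norm at most $Cn^{3\tau/2}/m$ whenever $\theta\in\Theta$ and $|\omega|\le1/h$. By Minkowski's inequality and $1/h\le n$, each integral in $I_2$ has subgaussian norm at most $Cn^{3\tau/2}(\log n)/m$. The subgaussian maximal inequality and (5) then give $\mathbb EI_2(\sigma)\le Cn^{1/2-\tau}/m$.

Hence some choice of signs satisfies
$$(I_1+I_2)(\sigma)\le C\big(h^{p-\zeta}m^{-1/2}+n^{1/2-\tau}m^{-1}\big).$$
Starting from $\nu^0$, halve with $m=N/2,N/4,\dots,n$. The errors form two geometric series. Now (6) and the triangle inequality give the claim. ∎

The last step removes boundedness.

**Lemma 4.6.** *Let $\ell:\mathbb N\to(0,\infty)$ satisfy $\ell(k)\le C_\epsilon(n/k)^\epsilon\ell(n)$ for all $\epsilon>0$ and $k\le n$. If $Q_n\le C\ell(n)/\sqrt n$ for all $n$ when $s=\infty$, then a bound of the same form holds for every $s>2p$.*

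*Proof.* Let $\mu\in\mathcal P_s$. Write $\mu=\sum_{j\ge0}w_j\mu^j$, where $\mu^0$ is a probability measure on $E$ and $\mu^j$ is one on $2^jE\setminus2^{j-1}E$ for $j\ge1$. Markov's inequality gives $w_j\le2^{-s(j-1)}$.

Approximate $\mu^j$ by $n_j=\lfloor nw_j\rfloor$ points whenever $n_j\ge1$, and put the remaining $n-\sum_jn_j$ points at the origin. By joint convexity of $\overline{\mathcal W}_p^{\,p}$, the error is at most
$$C\sum_{j:\,n_j\ge1}2^{jp}\frac{\sqrt{n_j}\,\ell(n_j)}n+\sum_j2^{jp}\min\Big\{w_j,\frac1n\Big\}\le C\frac{\ell(n)}{\sqrt n}\sum_j2^{jp}w_j^{1/2-\epsilon}+Cn^{p/s-1}.$$
Choose $\epsilon<1/2-p/s$. Then the series is bounded by a constant. The last term is absorbed because $\ell(n)\ge cn^{-\epsilon}$. ∎

The hypothesis on $\ell$ holds for $\log(2n)^{-\beta}$, and for $\exp(-c(\log n)^a)$ with $0<a<1$.

### 4.3. A general lower bound

Fix integers $d,q\ge1$ and let $\mathcal K=\{0,\dots,q\}^d$. Call $Z\subset\mathbb Z^d$ *admissible* if it is a product of finite integer intervals, possibly intersected with one hyperplane $\{\langle k_0,z\rangle=1\}$ with $k_0\in\mathcal K$. Let $T\ge\max\{d,q,2\}$ be an integer such that
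$$Z_k:=\{\langle k,z\rangle:z\in Z\}\subset\{0,\dots,T\}\qquad\text{for all }k\in\mathcal K.$$
For a signed measure $\sigma$ on $Z$, put $\|\sigma\|_{\mathcal K}=\max_{k\in\mathcal K}\|\sigma_k\|_{\ell^1(\mathbb Z)}$.

To embed $Z$ in $E$, choose distinct indices $j(1),\dots,j(d)$ and scales $a_1,\dots,a_d>0$ such that
$$\sum_{l=1}^d\frac{a_l^2z_l^2}{\lambda_{j(l)}}\le1\quad\text{for all }z\in Z,\qquad\text{and set}\quad H=q\Big(\sum_{l=1}^da_l^{-2}\Big)^{1/2}.\tag{7}$$

The next proposition turns a packing into a lower bound. Although the atoms of an approximation are unrestricted, we show that each costs only $O(\log(n|Z|))$ bits to describe.

**Proposition 4.7.** *There is $C_p$, depending only on $p$, with the following property. Let $\mathcal M$ be a family of probability measures on an admissible set $Z$, with pairwise $\|\cdot\|_{\mathcal K}$-distances at least $\Delta\ge C_p/n$. If (7) holds and*
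$$\log|\mathcal M|>n\log(2n^2|Z|)+T^{C_p},\tag{8}$$
*then $Q_n^{\rm w}\ge\Delta H^{-p}/C_p$.*

*Proof.* Let $\epsilon=\Delta/C_p\ge1/n$, and suppose that $Q_n^{\rm w}<\epsilon H^{-p}$.

Fix $\mu\in\mathcal M$. Its image under $z\mapsto\sum_la_lz_le_{j(l)}$ belongs to $\mathcal P_\infty\subset\mathcal P_s$. Take an $n$-point approximation of this image with error below $\epsilon H^{-p}$, and map it to a measure $\nu$ on $\mathbb R^d$ by $x\mapsto(x_{j(l)}/a_l)_l$. For $k\in\mathcal K$, the vector $H^{-1}\sum_lk_le_{j(l)}/a_l$ has norm at most one. Hence
$$\mathcal W_p(\mu_k,\nu_k)^p\le\epsilon\qquad\text{for all }k\in\mathcal K.\tag{9}$$

Let $r_k(y)$ be the point of $Z_k$ nearest to $\langle k,y\rangle$, with ties broken downwards. Call $(r_k(y))_{k\in\mathcal K}$ the *pattern* of $y$. If $u\in Z_k$ and $u\ne r_k(y)$, then $|u-\langle k,y\rangle|\ge1/2$. Applying this to an optimal coupling in (9) gives
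$$\|\mu_k-(r_k)_\#\nu\|_{\ell^1}\le2^{p+1}\epsilon.\tag{10}$$

Call $y$ *good* if $\|y-z\|_\infty<1/(2qd)$ for some $z\in Z$, and *bad* otherwise. A good $y$ has the same pattern as this $z$. By admissibility, a bad $y$ satisfies $\operatorname{dist}(\langle k,y\rangle,Z_k)\ge1/(2qd)$ for some $k$ among $\mathbf e_1,\dots,\mathbf e_d$ and, if present, $k_0$. By (9), the bad atoms of $\nu$ therefore have total mass
$$w\le B\epsilon,\qquad B=(d+1)(2qd)^p.$$

*Encoding the good atoms.* Move each good atom to its point of $Z$, and round its weight down to a multiple of $n^{-2}$. This changes each $(r_k)_\#\nu$ by at most $1/n\le\epsilon$ in $\ell^1$. There are at most $(2n^2|Z|)^n$ possible results.

*Encoding the bad atoms.* If $w>0$, sample $n'=\lceil CB^2T^2\rceil$ points from the normalized bad part of $\nu$, and give each weight $w/n'$. Apply Hoeffding's inequality, with a union bound over all $k\in\mathcal K$ and all subsets of $\{0,\dots,T\}$. For some sample, this replacement changes every $(r_k)_\#\nu$ by at most $w/B\le\epsilon$. Now round $w$ down to a multiple of $\epsilon$, at a further cost of $\epsilon$. Record only the rounded mass and the $n'$ patterns.

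A pattern is determined by membership in at most $T(q+1)^d$ halfspaces of $\mathbb R^d$. So there are at most $(T(q+1)^d+1)^d$ patterns. For $C_p$ large enough, the number of possible records is at most $\exp(T^{C_p})$.

By (10), the two encodings determine all the $\mu_k$ up to an error of $(2^{p+1}+3)\epsilon$. If $C_p>2(2^{p+1}+3)$, distinct members of $\mathcal M$ have distinct encodings. This contradicts (8). ∎

Our packings are indexed by a standard code. For large $m$, there is a family $\mathcal A$ of $m$-element subsets of $\{1,\dots,m^2\}$ such that
$$|A\triangle A'|\ge m\quad(A\ne A'),\qquad\log(|\mathcal A|/2)\ge\tfrac13m\log m.\tag{11}$$
To see this, greedily select graphs of functions $\{1,\dots,m\}\to\{1,\dots,m\}$ that differ pairwise in at least $m/2$ places. Each selection excludes at most $2^mm^{m/2}$ of the $m^m$ functions.

From now on $m=300n$. For large $n$, condition (8) then holds whenever
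$$|\mathcal M|\ge|\mathcal A|/2,\qquad|Z|\le m^{71},\qquad T=m^{o(1)}.\tag{12}$$

### 4.4. Proofs for exponential decay

**Theorem 3.3.** *Under Assumption 3.2, both $\sqrt n\,Q_n^{\rm w}$ and $\sqrt n\,Q_n$ lie between $ce^{-C(\log n)^{\gamma/(1+\gamma)}}$ and $Ce^{-c(\log n)^{\gamma/(1+\gamma)}}$.*

*Proof.* After rescaling we have $\lambda_j\le j^{-1}$, so Proposition 4.5 applies with polynomial exponent one and $\zeta=1/2$. The set $E$ is covered by $(3/\sqrt{\lambda_k})^k\le\exp(Ck^{1+\gamma})$ balls of radius $\rho=2\sqrt{\lambda_k}$. Take $k=\lfloor c(\log n)^{1/(1+\gamma)}\rfloor$ with $c$ small. For large $n$ the number of balls is at most $n^\tau$, and
$$1/n\le h\le\exp\big(-c(\log n)^{\gamma/(1+\gamma)}\big).$$
Proposition 4.5 and Lemma 4.6 give the upper bound.

For the lower bound let
$$d=\lceil(\log m)^{1/(1+\gamma)}\rceil,\qquad q=\lceil m^{2/d}\rceil,\qquad Z=\{0,\dots,q\}^d,\qquad T=dq^2.$$
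For large $m$ we have $m^2\le|Z|\le m^3$, and $T=m^{o(1)}$. Identify $\{1,\dots,m^2\}$ with a subset of $Z$, and let $\mathcal M$ consist of the uniform measures on the sets $A\in\mathcal A$. Then (12) holds.

Let $\sigma$ be the difference of two distinct members of $\mathcal M$. Parseval's identity on $(\mathbb Z/(q+1)\mathbb Z)^d$ and (11) give
$$\|\sigma\|_{\mathcal K}\ge\max_{k\in\mathcal K}\Big|\sum_z\sigma(z)e^{2\pi\mathrm i\langle k,z\rangle/(q+1)}\Big|\ge\|\sigma\|_{\ell^2}\ge m^{-1/2}.$$
Condition (7) holds with $j(l)=l$ and $a_l=q^{-1}\sqrt{\lambda_d/d}$. Then
$$H=q^2d/\sqrt{\lambda_d}\le\exp\big(C(\log n)^{\gamma/(1+\gamma)}\big),$$
and Proposition 4.7 completes the proof. ∎

### 4.5. Proofs for polynomial decay

To obtain the exact power of the logarithm, we must improve the separation from $m^{-1/2}$ to $\sqrt{t/m}$, where $t$ counts the degrees of freedom in (1). We attach one of $t$ labels to each point of a cube. The labels lie either on a line or at the vertices of a simplex, and these two choices produce the two terms in (1).

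**Lemma 4.8.** *Let $m$ be large, $D=\lceil100\log m\rceil$, $1\le t\le\sqrt m$ and $q=1$. Each of the admissible sets*
$$Z^{\rm line}=\{1,\dots,t\}\times\{0,1\}^D,\qquad Z^{\rm simplex}=\{\mathbf e_1,\dots,\mathbf e_t\}\times\{0,1\}^D$$
*carries at least $|\mathcal A|/2$ probability measures with pairwise $\|\cdot\|_{\mathcal K}$-distances at least $c\sqrt{t/m}$.*

*Proof.* Draw $(b_i,u_i)$, $i\le m^2$, independently and uniformly from $\{1,\dots,t\}\times\{0,1\}^D$. By Hoeffding's inequality, the following holds with probability at least $1-2m^8e^{-D/8}=1-o(1)$:

$(*)$ For any two or four distinct indices, the sum modulo 2 of the corresponding $u_i$ has at least $D/4$ ones.

Call $A\in\mathcal A$ *flat* if
$$\#\{i\in A:b_i+\langle k,u_i\rangle=b\}\le2m/t\qquad\text{for all }k\in\{0,1\}^D,\ b\in\mathbb Z.$$
Each $i$ is counted with probability at most $1/t$. By Chernoff's bound, a given $A$ fails to be flat with probability at most $2^D(t+D)e^{-m/(3t)}=o(1)$. By Markov's inequality we can fix an outcome for which $(*)$ holds and at least half of the sets in $\mathcal A$ are flat.

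Put $z_i=(b_i,u_i)$ in the line case and $z_i=(\mathbf e_{b_i},u_i)$ in the simplex case. Our measures are $\mu^A=m^{-1}\sum_{i\in A}\delta_{z_i}$ for flat $A$. Fix flat sets $A\ne A'$, and write
$$\sigma=\mu^A-\mu^{A'},\qquad v=\mathbf 1_A-\mathbf 1_{A'},\qquad I=A\triangle A'.$$
Then $m\le|I|\le2m$.

Let $\omega$ be a random variable with a fixed smooth density, symmetric about $\pi$ and supported in $[\pi-\frac14,\pi+\frac14]$. The sequence $\kappa(b)=\mathbb Ee^{\mathrm i\omega b}$, $b\in\mathbb Z$, is real and absolutely summable, with $\kappa(0)=1$. For $k\in\{0,1\}^D$ and $b\in\{1,\dots,t+D\}$, define
$$\phi_{b,i}(k)=\begin{cases}\kappa(b-b_i-\langle k,u_i\rangle)&\text{in the line case},\\ \mathbf 1_{\{b_i=b\}}(-1)^{\langle k,u_i\rangle}&\text{in the simplex case},\end{cases}\qquad Y_b(k)=\sum_{i\in I}v_i\phi_{b,i}(k).$$

For every $k$ we have
$$\sum_b|Y_b(k)|\le Cm\|\sigma\|_{\mathcal K}.\tag{13}$$
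In the line case, this holds because $Y_b(k)$ is the value at $b$ of the convolution $m\,\sigma_{(1,k)}*\kappa$. In the simplex case, define $k'\in\{0,1\}^t$ by $k'_b=\mathbf 1_{\{Y_b(k)<0\}}$. The left side of (13) then equals $m\int(-1)^{\langle(k',k),z\rangle}\,\sigma(dz)$.

We bound the left side of (13) from below by averaging over a uniformly random $k$. Let $V_b=\sum_{i\in I}\phi_{b,i}^2$. In both cases $1\le\sum_b\phi_{b,i}^2\le C$ for every $i$. Together with flatness, used at $k=0$ in the simplex case, this gives the pointwise bounds
$$m\le\sum_bV_b\le Cm,\qquad V_b\le Cm/t.\tag{14}$$

Next, let $r\in\{2,4\}$, and suppose that some index occurs an odd number of times among $i_1,\dots,i_r$. We claim that
$$\big|\mathbb E_k[\phi_{b,i_1}\cdots\phi_{b,i_r}]\big|\le2^{-D/4}\le m^{-17}.\tag{15}$$
By $(*)$, the vector $u_{i_1}+\dots+u_{i_r}$ has at least $D/4$ odd coordinates. In the simplex case the expectation is therefore zero. In the line case, take independent copies $\omega_1,\dots,\omega_r$ of $\omega$. The left side of (15) is at most
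$$\mathbb E\prod_{l=1}^D|\cos(\vartheta_l/2)|,\qquad\vartheta_l=\sum_{a=1}^r\omega_a(u_{i_a})_l.$$
At each odd coordinate, $\vartheta_l$ is within distance one of an odd multiple of $\pi$, so the corresponding factor is at most $1/2$. This proves (15).

Now expand $Y_b^2$ and $Y_b^4$. The terms in which every index occurs an even number of times sum to $V_b$ and to at most $3V_b^2$, respectively. By (15), after taking expectations and summing over $b$, the other terms contribute at most $(t+D)(2m)^4m^{-17}\le1$ in absolute value. So (14) yields
$$\sum_b\mathbb E_kY_b^2\ge\frac m2,\qquad\sum_b\mathbb E_kY_b^4\le\frac{Cm^2}t.$$
By Hölder's inequality,
$$\sum_b\mathbb E_k|Y_b|\ge\frac{\big(\sum_b\mathbb E_kY_b^2\big)^{3/2}}{\big(\sum_b\mathbb E_kY_b^4\big)^{1/2}}\ge c\sqrt{mt}.$$
Combining this with (13) proves the lemma. ∎

**Theorem 3.5.** *Under Assumption 3.4, $Q_n^{\rm w}\asymp Q_n\asymp n^{-1/2}(\log n)^{-\beta}$.*

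*Proof.* For the upper bound, Lemma 4.6 allows us to take $s=\infty$. If $(p,\gamma)=(1,0)$, then $\beta=0$ and (2) suffices. Otherwise $p(1+\gamma)>1$. By (F1), the set $E$ is covered by at most $n^\tau$ balls of radius $\rho=C(\log n)^{-\gamma/2}$; for $\gamma=0$ one ball is enough. Proposition 4.5 applies with $h\asymp(\log n)^{-1-\gamma/2}$, and $h^{p-\zeta}\asymp(\log n)^{-\beta}$.

For the lower bound, apply Lemma 4.8 with
$$t=\lceil D^{(2+\gamma)\zeta}\rceil.$$
We may take $T=t+D$, and $|Z|=t2^D\le m^{71}$ for large $m$. So (12) holds, and it remains to arrange (7).

Place the cube in the coordinates $2,4,\dots,2D$, with scale $\sqrt{\lambda_{2D}/(2D)}$. It contributes at most $1/2$ to the constraint in (7), and $2D^2/\lambda_{2D}\le CD^{2+\gamma}$ to $H^2$. Place the labels as follows.

- If $\gamma\ge1$, use $Z^{\rm line}$, with the line in coordinate $1$ and scale $1/(2t)$. It contributes at most $1/4$ to the constraint, and $4t^2\le CD^{2+\gamma}$ to $H^2$.
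- If $\gamma<1$, use $Z^{\rm simplex}$, with the simplex in the coordinates $1,3,\dots,2t-1$ and scale $\sqrt{\lambda_{2t}/2}$. It contributes at most $1/2$ to the constraint, and $2t/\lambda_{2t}\le Ct^{1+\gamma}\le CD^{2+\gamma}$ to $H^2$.

In both cases (7) holds with $H\le CD^{1+\gamma/2}$. Proposition 4.7 gives
$$Q_n^{\rm w}\ge c\sqrt{t/n}\;D^{-p(1+\gamma/2)}\ge cn^{-1/2}(\log n)^{-\beta}.\qquad∎$$

## 5. Conclusion

Eigenvalue decay leaves the worst-case sampling rate for bounded measures unchanged, but it determines how much a well-chosen point set gains over a sample. Under polynomial decay the gain is exactly of order $(\log n)^\beta$. Two questions remain. We have not identified the constant in the exponent of Theorem 3.3. Also, our lower bounds concern the full moment class of [8]. Measures carried by the image of one fixed feature map form a different class, for which faster rates may be possible.
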